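# Sharp Reliability Gaps between Equilibria under Differentiated Capacity Payments, Risk Aversion and Market Power

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what a capacity payment scheme guarantees when the suppliers' investment game has several equilibria. The setting is the Stackelberg model of Bichuch, Hobbs and Song, who evaluate payments at the most favorable pure Nash equilibrium and raise a uniqueness conjecture. We show that uniqueness fails, and we determine how far apart two equilibria can be. Fix any Gaussian load process of that model, assume no existing capacity and a common discount rate, and let one equilibrium have loss-of-load probability $\rho\to0$. If the suppliers are risk-neutral and use $L$ technologies, every equilibrium under the same payments has loss-of-load probability at most $\rho^{(L+1)/(2L)-o(1)}$. This exponent is best possible for each $L\ge2$, even if the operator may redesign the payments. For risk-averse suppliers and unrestricted $L$ we find the exact exponent. It falls from $1/2$ to $0$ as the product $\Lambda$ of risk aversion and scarcity margin grows on the scale $\sqrt{\ln(1/\rho)}$. We also find the sharp threshold at which the guarantee disappears. An equilibrium with total capacity below a fixed $\delta$ requires $\delta\Lambda\ge(1-o(1))\ln(1/\rho)\ln\ln(1/\rho)$. Just above this threshold, there are markets in which every payment scheme admits such an equilibrium.

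**Keywords:** Electricity, Capacity Payment, Resource Adequacy, Multiple Equilibria, Risk Aversion, Pessimistic Bi-Level Optimization

**JEL Classification codes:** C72, D81, L13, Q41

**Highlights:**

- Asymptotically sharp bounds on the reliability gap between pure equilibria
- Markets in which no differentiated payment removes the unreliable equilibrium
- An example in which the same payments support 2 hours or over 8,500 hours of shortage a year

# 1 Introduction

Capacity payments are meant to turn a reliability standard into private investment. In a competitive, risk-neutral market, a payment equal to the money lost to the price cap supports the least-cost plan [12]. When investors have market power, they take into account that new capacity lowers spot prices, and both the amount and the mix of capacity change [9][10][14]. A regulator must then predict the outcome of a game before choosing what to pay.

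Bichuch, Hobbs and Song [3] formulate this as a bi-level problem. A system operator (SO) announces a payment for each supplier. Risk-averse suppliers then choose capacities simultaneously, and energy is sold in merit order under a price cap. The SO is assumed to obtain the equilibrium it prefers. Two related questions are left open. Footnote 7 of [3] reports that random initializations gave similar outcomes and suggests a uniqueness conjecture. Remark 3 of [3] proposes studying an SO that expects an unfavorable equilibrium.

Earlier work points in both directions. With one technology and risk neutrality, the investment game is a Cournot game, for which log-concavity and hazard-rate conditions give uniqueness [2][7][8]. We borrow the hazard-rate form of the first-order condition from that literature. On the other hand, risk-averse price takers in incomplete markets can have several equilibria [1][5]. In the example of [5], a solver restarted from many points finds only one of three. That better returns can reduce a risk-averse investment is classical [4]. Implementation risk in general bi-level problems is studied in [13], whose generation-planning example has a strictly convex lower level. We know of no earlier bound on the distance between equilibria of the game in [3].

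We give such bounds and show that they are sharp. They concern pure equilibria, with a fixed load process, no existing capacity and a common discount rate. Suppose that one equilibrium has loss-of-load probability (LOLP) $\rho\to0$. Let $\Lambda$ be the largest product of a supplier's risk aversion and its margin at the price cap, with capacity measured in units of the largest standard deviation of load.

1. For risk-neutral suppliers with $L$ technologies, every equilibrium under the same payments has LOLP at most $\rho^{(L+1)/(2L)-o(1)}$. The exponent is optimal for each $L\ge2$.
2. If $\Lambda\sim\sqrt{\lambda\ln(1+\lambda)\ln(1/\rho)}$ for a fixed $\lambda>0$ and $L$ is unrestricted, the optimal exponent is $\ln(1+\lambda)/(2\lambda)$.
3. An equilibrium with total capacity at most a fixed $\delta$ requires $\delta\Lambda\ge(1-o(1))\ln(1/\rho)\ln\ln(1/\rho)$. The constant $1$ is optimal when $L$ is unrestricted.

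The examples that prove sharpness have $O(\ln(1/\rho))$ suppliers, and in each of them an unreliable equilibrium exists under *every* admissible payment scheme. Thus the reliability that the optimistic model certifies cannot in general be made to hold at all equilibria, however the payments are differentiated.

Section 2 restates the model. Section 3 proves the bounds and their sharpness, with the proofs of lemmas collected in Appendix A. Section 4 gives a finite example, and Section 5 discusses implications and limits.

# 2 Model Description

Vectors are written in bold, and $\Phi,\phi$ are the standard normal distribution function and density. Constants in asymptotic notation may depend on the load process and on parameters declared fixed.

## 2.1 Load

At time $t\in[0,T]$ the load is $D_t\sim\mathcal N(\mu_t,\sigma_t^2)$. The functions $\mu_t,\sigma_t$ are measurable and bounded, and $\sigma_t$ is bounded away from zero. We choose the unit of capacity so that $\operatorname{ess\,sup}\sigma_t=1$. The LOLP of total capacity $x$ is
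$$\Gamma(x):=\frac1T\int_0^T\mathbb P(D_t>x)\,dt .$$
Suppliers discount at a common rate $r\ge0$. Let $D$ be the load at a random time with density proportional to $e^{-rt}$, and put
$$S(x):=\mathbb P(D>x),\qquad f:=-S',\qquad h:=f/S,\qquad \underline h(x):=\inf_{y\ge x}h(y).$$
Then $e^{-rT}\le S/\Gamma\le e^{rT}$. If the load is stationary, then $S=\Gamma$ and the hazard rate $h$ is increasing.

## 2.2 Supply Dispatch and Profits

There are $n$ suppliers and $L$ technologies, with marginal costs $0\le G_1<\dots<G_L$. The price cap is $G_{L+1}:=M>G_L$, and $\Delta_l:=G_{l+1}-G_l$ is the $l$-th *price step*. As in [3], several suppliers may have the same marginal cost. Supplier $i$ has technology $l(i)$, risk aversion $\gamma_i\ge0$ and investment cost $F_i$, and builds $K_i\ge0$. Except in Section 4 there is no existing capacity. Write
$$X_l:=\sum_{l(i)\le l}K_i,\qquad X_0:=0,\qquad X:=X_L .$$
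Under merit-order pricing, a supplier of technology $l$ earns the margin
$$A=\sum_{m\ge l}\Delta_m\mathbb I_{\{D\ge X_m\}}$$
on each unit of its capacity. We define the market's *risk exposure* as
$$\Lambda:=\max_i\gamma_i\,(M-G_{l(i)}).$$

## 2.3 Bi-Level Decision Model

Payments $\boldsymbol C$ are *admissible* if $C_i\in[0,F_i-\epsilon]$ for all $i$, where $\epsilon>0$ is part of the market's data. The net cost of capacity is $c_i:=F_i-C_i\in[\epsilon,F_i]$. Supplier $i$ maximizes $-\mathbb E e^{-\gamma_i(A-c_i)K_i}$, or expected profit if $\gamma_i=0$. This is the objective of [3] up to a positive factor, with the risk-neutral case added.

Fix one supplier, of technology $l$, and drop its index. Let $k$ be its capacity, and write $X_m=Y_m+k$ for $m\ge l$, where $Y_m$ is the rivals' capacity. Put $a_m:=G_{m+1}-G_l$, so that $a_{l-1}=0$, and define
$$w_m(k):=\int_{a_{m-1}}^{a_m}ke^{-\gamma ak}\,da,\qquad W(k):=\sum_{m\ge l}w_m(k)S(Y_m+k).\tag{1}$$
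Summation by parts gives $\mathbb Ee^{-\gamma Ak}=1-\gamma W(k)$. The supplier therefore maximizes $P(k)-ck$, where
$$P(k):=-\gamma^{-1}\ln\big(1-\gamma W(k)\big),$$
and $P:=W$ if $\gamma=0$. An *equilibrium* is a profile in which every $K_i$ is a global maximizer.

The SO of [3] requires $\Gamma(X)\le\rho$ at some equilibrium. We call the SO *pessimistic* if it requires this at every equilibrium. The consumers' objective does not affect either feasibility question, so we omit it.

# 3 Mathematical Results

For $x>0$ and $\beta\ge0$ let
$$g_\beta(x):=\frac{\beta}{\ln(1+\beta/x)},\qquad g_0(x):=x .$$
This is the logarithmic mean of $x$ and $x+\beta$. It is continuous, increasing in both variables and homogeneous of degree one in $(\beta,x)$. It lies in $[x,x+\beta]$, and $x/g_\beta(x)$ is nondecreasing in $x$. For $\alpha>0$, let $\xi(\beta,\alpha)$ be the unique positive root of
$$x\,g_\beta(x)=\alpha .$$
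Thus $\xi(0,\alpha)^2=\alpha$, and $\xi(\beta,\frac12)^2=\ln(1+\lambda)/(2\lambda)$ when $\beta^2=\frac12\lambda\ln(1+\lambda)$.

## 3.1 Suppliers' Equilibria

Lemmas 3.1 and 3.2 describe the load and the marginal value of capacity. Lemma 3.3 compares one supplier's choices in two equilibria. Theorem 3.4 sums that comparison along the merit order, and Theorem 3.5 converts it into a power law.

**Lemma 3.1.** *As $x\to\infty$ we have $h(x)\sim x$, $S''(x)\sim x^2S(x)$ and $\ln S(x)\sim\ln\Gamma(x)\sim-x^2/2$. Moreover $h_0:=\underline h(0)>0$.*

**Lemma 3.2.** *For every supplier and every profile,*
$$P'(k)=\pi\,\big(1-k\hat h/\theta\big),$$
*where $\hat h$ is a weighted average of $h(X_m)$ over $m\ge l$, and*
$$e^{-\Lambda k}\,\mathbb EA\le\pi\le\mathbb EA,\qquad \frac{\Lambda k}{e^{\Lambda k}-1}\le\theta\le1 .$$
*The last fraction is read as $1$ when $\Lambda k=0$. In particular, $P'(k)\le0$ whenever $k\,\underline h(X_l)\ge1$.*

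From now on, a prime on $\boldsymbol K$ or $X$ marks a second equilibrium.

**Lemma 3.3.** *Let $\boldsymbol K,\boldsymbol K'$ be equilibria under the same payments, and let $\bar h:=\max_{[0,X]}h$. Suppose that $S(X_m)\ge(1+\Lambda/\bar h)\,S(X'_m)$ for all $m\ge l$. Then every supplier $i$ of technology $l$ satisfies*
$$K'_i\,\underline h(X'_l)\le K_i\,g_\Lambda(\bar h).$$

The three lemmas are proved in Appendix A.

**Theorem 3.4** (Comparison of Equilibria). *Any two equilibria under the same payments satisfy*
$$\int_0^{X'}\underline h(x)\,dx\le X\,g_\Lambda(\bar h)+\ln(1+\Lambda/\bar h).\tag{2}$$
*For stationary load and risk-neutral suppliers, this reads $\ln\big(\Gamma(0)/\Gamma(X')\big)\le X\,h(X)$.*

*Proof.* Put $d:=\ln(1+\Lambda/\bar h)$. Let $j$ be the largest index in $\{0,\dots,L\}$ with $S(X_j)\le e^dS(X'_j)$. It exists because $j=0$ qualifies. Lemma 3.3 applies to every technology $l>j$. Summing over the suppliers of that technology gives
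$$(X'_l-X'_{l-1})\,\underline h(X'_l)\le(X_l-X_{l-1})\,g_\Lambda(\bar h).\tag{3}$$
Since $\underline h$ is nondecreasing, it follows that $\int_{X'_j}^{X'}\underline h\le(X-X_j)\,g_\Lambda(\bar h)$. By the choice of $j$,
$$\int_0^{X'_j}\underline h\le\ln\frac{S(0)}{S(X'_j)}\le d+\ln\frac{S(0)}{S(X_j)}\le d+X_j\bar h .$$
Add the two bounds and use $\bar h\le g_\Lambda(\bar h)$. □

No cost, payment or number of suppliers appears in (2), and the cap enters only through $\Lambda$.

**Theorem 3.5** (Power Law). *Fix the load and $\beta\ge0$. Consider a sequence of markets, each with two equilibria $\boldsymbol K,\boldsymbol K'$ under the same payments, such that*
$$\rho:=\Gamma(X')\to0,\qquad\limsup\frac{\Lambda}{\sqrt{2\ln(1/\rho)}}\le\beta .$$
*Then $\Gamma(X)\le\rho^{\,\xi(\beta,1/2)^2-o(1)}$. If every market has at most $L$ technologies, with $L$ fixed, then $1/2$ can be replaced by $\alpha_L:=(L+1)/(2L)$.*

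*Proof.* Put $Z:=X'$, so that $Z\sim\sqrt{2\ln(1/\rho)}$. By Lemma 3.1 it suffices to show that every limit point $x<1$ of $X/Z$ satisfies $xg_\beta(x)\ge1/2$, respectively $xg_\beta(x)\ge\alpha_L$. Pass to a subsequence along which $X/Z\to x$. Then $\bar h/Z\to x$.

The left side of (2) is $(\frac12+o(1))Z^2$. The logarithm on the right is $O(\ln Z)$, since $\bar h\ge h_0$. If $x=0$, the right side would be $o(Z^2)$. Hence $x>0$, and dividing (2) by $Z^2$ gives $xg_\beta(x)\ge1/2$.

For the second claim, $\alpha_L$ decreases in $L$, so we may assume that there are exactly $L$ technologies. Pass to a further subsequence with $X_l/Z\to x_l$ and $X'_l/Z\to y_l$. Let $j$ be the largest index with $y_j\le x_j$, and put $s:=y_j$. Then $j<L$ and $s\le x<1$.

For $m>j$ we have $S(X_m)/S(X'_m)\to\infty$, while $\Lambda/\bar h$ stays bounded. So (3) eventually holds for each $l>j$, and in the limit
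$$y_l(y_l-y_{l-1})\le g_\beta(x)\,(x_l-x_{l-1}).$$
Sum over $l>j$. By the Cauchy–Schwarz inequality, the left side is
$$\frac{1-s^2}2+\frac12\sum_{l>j}(y_l-y_{l-1})^2\ \ge\ \frac{1-s^2}2+\frac{(1-s)^2}{2L}\ \ge\ (1-s)\,\alpha_L .$$
The right side is at most $g_\beta(x)(x-s)\le(1-s)\,xg_\beta(x)$. Dividing by $1-s$ completes the proof. □

## 3.2 The SO's Problem

We now show that these gaps occur and that the SO cannot close them. A supplier restrains its investment in order to protect the price steps above it, and the step that matters most depends on what its rivals build. In our reliable equilibrium, each supplier protects the step just above its own marginal cost. In the unreliable one, scarcity is frequent enough that all suppliers protect the step to the price cap, so together they build less.

The next lemma describes a supplier for which one step dominates. It lets us verify global optimality without using the pseudo-concavity or existence results of [3].

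**Lemma 3.6.** *Fix $L$ and $l\le q\le L$, and let $Z\to\infty$. For each $Z$, consider a supplier of technology $l$ in a market with $\Lambda\le Z^3$ and $Y_L=O(Z)$. Suppose that*
$$Y_q/Z\to x>0,\qquad\gamma(G_q-G_l)/Z\to0,\qquad\gamma\Delta_q/Z\to\beta<\infty,$$
*and that step $q$ is dominant, meaning*
$$\Delta_mS(Y_m)\le Z^{-3}\Delta_qS(Y_q)\qquad(m\ge l,\ m\ne q).$$
*Put $N:=\Delta_qS(Y_q)/Z$, $\;p(s):=e^{-xs}\int_0^se^{-\beta t}dt$ and $s^*:=1/g_\beta(x)$.*

*(i) $P(s/Z)/N\to p(s)$ in $C^2$ on compact subintervals of $[0,\infty)$. Here $p'>0$ on $[0,s^*)$ and $p'<0$ on $(s^*,\infty)$.*

*(ii) Fix $\bar s<2s^*$. For large $Z$, the following holds for all $c\ge0$ and $k\in[0,\bar s/Z]$. If $P'(k)=c$, or if $k=0$ and $P'(0)\le c$, then $k$ maximizes $P(k)-ck$ over $[0,\infty)$.*

The proof is in Appendix A. By passing to subsequences, the conclusions hold uniformly over families that satisfy the hypotheses uniformly with $x$ in a compact subset of $(0,\infty)$.

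**Theorem 3.7** (Sharpness of the Power Law). *Fix the load, $\beta\ge0$, $L\ge2$ and $\eta>0$, and put*
$$\nu:=\frac{L-1+2g_\beta(1)}{2L}.$$
*Let $\Lambda=\Lambda(\rho)\ge0$ satisfy $\Lambda/\sqrt{2\ln(1/\rho)}\to\beta$ as $\rho\to0$. For all small $\rho$, there is a market with $L$ technologies, $O(\ln(1/\rho))$ equally risk-averse suppliers and exposure $\Lambda$, in which*

*(a) some admissible payment vector has an equilibrium with LOLP equal to $\rho$;*

*(b) every admissible payment vector has an equilibrium with LOLP at least $\rho^{\,\xi(\beta,\nu)^2+\eta}$.*

For $\beta=0$ we have $\nu=\alpha_L$, so Theorem 3.5 is sharp for each $L\ge2$. For each fixed $\beta$ we have $\nu\to1/2$ as $L\to\infty$, so it is also sharp when $L$ is unrestricted.

*Proof.* Write $g:=g_\beta$ and define $Z$ by $\Gamma(Z)=\rho$. Fix $x_0\in(0,\frac12)$ with $x_0g(x_0)<\nu/2$, and a small $\kappa\in(0,\frac13)$ to be chosen below. Put
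$$y_l:=l/L,\qquad \nu_l:=y_l/L\ \ (l<L),\qquad\nu_L:=g(1)/L,$$
so that $\sum_l\nu_l=\nu$. Technology $l$ has $n_l:=\lceil\nu_lZ^2/(1-\kappa)\rceil$ suppliers. The remaining data are
$$G_1:=0,\qquad\Delta_l:=e^{(1-\kappa)y_l^2Z^2/2},\qquad\gamma_i:=\Lambda/M,\qquad F_i:=F:=\Delta_Le^{-x_0^2Z^2}.$$
Note that $\gamma\Delta_L/Z\to\beta$, $\gamma G_L/Z\to0$ and $F\to\infty$.

*Step 1: the reliable equilibrium.* Let each supplier of technology $l$ build $K_i:=Z/(Ln_l)$. Then $X_l=y_lZ$, and the LOLP is $\rho$. For such a supplier and $m\ge l$, Lemma 3.1 gives
$$\ln\big(\Delta_mS(Y_m)\big)=(-\kappa y_m^2/2+o(1))Z^2 .$$
So step $q=l$ is dominant. Lemma 3.6 applies with $s^*=1/y_l$ if $l<L$, and with $s^*=1/g(1)$ if $l=L$. In both cases $ZK_i\to(1-\kappa)s^*$.

By part (i) of the lemma, $c_i:=P'(K_i)$ is positive. By part (ii), the profile is an equilibrium at these net costs. Also $c_i\le\mathbb EA\to0$, so $c_i\le F$. Taking $\epsilon:=\min_ic_i$ proves (a).

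*Step 2: profiles in which the top step dominates.* Let
$$\mathcal T:=\Big\{\boldsymbol\tau\in[0,1+\kappa]^n:\ \sum_i\tau_i\ge x_0g(x_0)Z^2\Big\}.$$
This set is nonempty, compact and convex. For $\boldsymbol\tau\in\mathcal T$, define $x$ and a capacity profile by
$$xg(x)=Z^{-2}\sum_i\tau_i,\qquad K_i(\boldsymbol\tau):=\frac{\tau_i}{Zg(x)}.$$
The total capacity is $xZ$. For large $Z$ we have $(1+\kappa)n_l\le(1+3\kappa)\nu_lZ^2$, and hence
$$x_0\le x\le\xi_\kappa:=\xi\big(\beta,(1+3\kappa)\nu\big).$$

Fix $l<L$ and put $x_l:=X_l/Z$, $\;V:=Z^{-2}\sum_{l(i)\le l}\tau_i$ and $U:=Z^{-2}\sum_{l(i)>l}\tau_i$. Since $x_l=V/g(x)$ and $x=(U+V)/g(x)$,
$$x^2-x_l^2=\frac{x}{g(x)}\Big(U+\frac{UV}{U+V}\Big).$$
The right side is nondecreasing in each of $x$, $U$ and $V$. With $V_l:=\sum_{m\le l}\nu_m=l(l+1)/(2L^2)$, it is therefore at most
$$(1+3\kappa)\,\frac{\xi_\kappa}{g(\xi_\kappa)}\,(\nu-V_l)\Big(1+\frac{V_l}\nu\Big).\tag{4}$$

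We evaluate (4) at $\kappa=0$. Since $\nu\le g(1)$, we have $\xi_0\le1$, and so $\xi_0/g(\xi_0)\le1/g(1)$. Since $g(1)\ge1$, we have $(\nu-V_l)/g(1)\le\alpha_L-V_l$ and $\nu\ge\alpha_L$. Thus (4) at $\kappa=0$ is at most
$$\frac{(L-l)(L+l+1)}{2L^2}\Big(1+\frac{l(l+1)}{L(L+1)}\Big)<\frac{(L-l)(L+l)}{L^2}=1-y_l^2 .$$
The strict inequality holds because $\frac{l(l+1)}{L(L+1)}\le\frac{L-1}{L+1}<\frac{L+l-1}{L+l+1}$.

By continuity, we can choose $\kappa$ so small that (4) is at most $(1-\kappa)(1-y_l^2)-\kappa$ for all $l<L$, and that $\xi_\kappa^2<\xi(\beta,\nu)^2+\eta$. Each $K_i$ is $O(1/Z)$. So for every supplier $i$ and $l(i)\le m<L$, uniformly on $\mathcal T$,
$$\ln\frac{\Delta_mS(Y_m)}{\Delta_LS(Y_L)}=\frac{Z^2}2\Big(x^2-x_m^2-(1-\kappa)(1-y_m^2)+o(1)\Big)\le-\frac{\kappa Z^2}3 .$$
Hence Lemma 3.6 applies to every supplier, with $q=L$ and $ZK_i=\tau_is^*$.

*Step 3: the unreliable equilibrium.* Fix any net costs $c_i\in(0,F]$. Let $\psi_i(\boldsymbol\tau):=P_i'(K_i)-c_i$, evaluated at the profile $\boldsymbol K(\boldsymbol\tau)$. By Lemma 3.6(i),
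$$\psi_i=\Delta_LS(Y_L)\big(p'(\tau_is^*)+o(1)\big)-c_i .\tag{5}$$
A continuous vector field on a nonempty compact convex subset of $\mathbb R^n$ admits a solution of its variational inequality [6]. So there is $\boldsymbol\tau\in\mathcal T$ with $\langle\boldsymbol\psi(\boldsymbol\tau),\tilde{\boldsymbol\tau}-\boldsymbol\tau\rangle\le0$ for all $\tilde{\boldsymbol\tau}\in\mathcal T$.

Suppose that the constraint on $\sum_i\tau_i$ binds. Then $x=x_0$, and some $\tau_i$ is below $1/2$ because $n\ge\nu Z^2$. Moreover $\Delta_LS(Y_L)/F=e^{(x_0^2/2+o(1))Z^2}\to\infty$. By (5), $\psi_i>0$, so increasing $\tau_i$ violates the variational inequality. Hence that constraint is slack.

It follows that no $\tau_i$ equals $1+\kappa$, since (5) would give $\psi_i<0$ and $\tau_i$ could be decreased. Therefore $\psi_i=0$ when $\tau_i>0$, and $\psi_i\le0$ when $\tau_i=0$. By Lemma 3.6(ii), $\boldsymbol K(\boldsymbol\tau)$ is an equilibrium. Its LOLP is at least $\Gamma(\xi_\kappa Z)=\rho^{\xi_\kappa^2+o(1)}$, which proves (b). □

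For larger exposure, a second effect takes over. A very small plant then earns almost all the utility that scarcity prices can provide. Further capacity mainly makes scarcity less likely, so investment can stop near zero.

**Theorem 3.8** (Threshold for Collapse). *Fix the load and $\delta>0$, and write $R(\rho):=\ln(1/\rho)\ln\ln(1/\rho)$.*

*(a) Suppose that a market has, under the same payments, one equilibrium with LOLP at most $\rho$ and one with total capacity at most $\delta$. Then $\delta\Lambda\ge(1-o(1))R(\rho)$ as $\rho\to0$.*

*(b) Fix $L\ge2$, $\gamma>0$ and $\eta>0$. For all small $\rho$, there is a market with $L$ technologies, $O(\ln(1/\rho))$ suppliers of risk aversion $\gamma$, and*
$$\delta\Lambda\le\Big(\frac{L}{L-1}+\eta\Big)R(\rho),$$
*in which some admissible payment vector has an equilibrium with LOLP at most $\rho$, while every admissible payment vector has an equilibrium with total capacity at most $\delta$.*

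*Proof.* (a) Apply (2) with $X\le\delta$. Then $\bar h$ lies between two positive constants, and the left side is at least $(1-o(1))\ln(1/\rho)$. Hence $\Lambda\to\infty$ and
$$(1-o(1))\ln(1/\rho)\le\delta\Lambda/\ln\Lambda .$$
This forces $\Lambda\ge\ln(1/\rho)$ for small $\rho$. Substituting $\ln\Lambda\ge\ln\ln(1/\rho)$ gives the claim.

(b) Define $Z$ by $\Gamma(Z)=\rho$, so that $R(\rho)\sim Z^2\ln Z$. Fix a small $\kappa\in(0,\frac13)$, and put $J:=L-1$ and $y_l:=l/J$. Technology $l\le J$ has $n_l:=\lceil y_lZ^2/(J(1-\kappa))\rceil$ suppliers, and technology $L$ has $n_L:=\lceil\kappa Z^2\rceil$. Thus
$$n/Z^2\to\bar\nu:=\frac{L}{2(L-1)(1-\kappa)}+\kappa .$$
Put
$$\Lambda:=\frac{2(1+2\kappa)\bar\nu}{\delta}Z^2\ln Z,\qquad k_1:=(1+\kappa)\frac{\ln\Lambda}{\Lambda}.$$
For small $\kappa$ and large $Z$, the stated bound on $\delta\Lambda$ holds and $nk_1\le\delta$.

Let $f_0>0$ be the minimum of $f$ on $[0,\delta+1/h_0]$. Set $G_1:=0$ and $M:=\Lambda/\gamma$. For $l\le J$, take $\Delta_l$ proportional to $e^{y_l^2Z^2/4}$, scaled so that $\gamma G_L=f_0/2$.

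*The reliable equilibrium.* Suppliers of technology $l\le J$ build $Z/(Jn_l)$ each, and those of technology $L$ build $1/\Lambda$ each. Then $X_l=y_lZ$ for $l\le J$, and the LOLP is at most $\rho$.

For a supplier of technology $l\le J$ and $l\le m\le J$, the products $\Delta_mS(Y_m)$ fall by a factor $e^{-\Omega(Z^2)}$ from each $m$ to the next. Also
$$\frac{\Delta_LS(Y_L)}{\Delta_JS(Y_J)}\le O(\Lambda)\,e^{-\underline h(Y_J)\,n_L/\Lambda}=e^{-\Omega(Z/\ln Z)}.$$
So Lemma 3.6 applies with $q=l$, $\beta=0$ and $ZK_i\to(1-\kappa)s^*$. Hence $K_i$ is a best response at the positive net cost $c_i:=P'(K_i)$.

For a supplier of technology $L$, put $b:=\gamma\Delta_L\sim\Lambda$. Then $\gamma W=(1-e^{-bk})S$, where $S$ is evaluated at $Y_L+k\ge Z$. In this range $S<1/2$ and $SS''\le2f^2$, by Lemma 3.1. Wherever $W'\ge0$ we have $(1-e^{-bk})f\le be^{-bk}S$, and therefore
$$\gamma W''=(1-e^{-bk})S''-2be^{-bk}f-b^2e^{-bk}S\le-b^2e^{-bk}S,\qquad\gamma W'\le be^{-bk}S .$$
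At such points $P''$ has the sign of $(1-\gamma W)\gamma W''+(\gamma W')^2$, which is negative because $S<1/2$. So $P'$ crosses each nonnegative level at most once, and from above. At $k=1/\Lambda$ we have $\gamma W'\ge S\,(b/e-h)>0$. Thus this supplier also plays a best response at the positive net cost $c_i:=P'(1/\Lambda)$.

Choose any $F_i\ge c_i$, and put $\epsilon:=\min_ic_i$.

*The unreliable equilibrium.* Consider a supplier of technology $l$ whose rivals each build at most $k_1$. Put $b:=\gamma(M-G_l)\in[\Lambda-f_0/2,\Lambda]$.

For $k\ge1/h_0$, Lemma 3.2 gives $P'\le0$. For $k_1\le k\le1/h_0$, we use that $\gamma A\le f_0/2$ outside scarcity and that $\gamma\sum_mw_m=1-e^{-bk}$. Differentiating (1) gives
$$\gamma W'=\gamma\mathbb E[Ae^{-\gamma Ak}]-\gamma\sum_mw_mf(X_m)\le\frac{f_0}2+\Lambda e^{-bk}-(1-e^{-bk})f_0 .$$
This is negative for large $Z$, because $\Lambda e^{-bk_1}\to0$. So $P$ is nonincreasing on $[k_1,\infty)$.

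On $[0,k_1]$, write $e^{-\gamma P}=u+v$, where
$$u:=\mathbb E\big[e^{-\gamma Ak}\mathbb I_{\{D<X\}}\big],\qquad v:=e^{-bk}S(X).$$
With $\omega:=v/(u+v)$, direct differentiation gives
$$-\gamma P''=(1-\omega)(\ln u)''+\omega(\ln v)''+\omega(1-\omega)\big((\ln u)'-(\ln v)'\big)^2.\tag{6}$$
Here $u\ge1-S(0)>0$, and $u',u''$ are bounded because $\gamma G_L$ is bounded. Also $(\ln v)'=-b+O(1)$ and $(\ln v)''=O(1)$. Since $u+v\le1$,
$$\omega(1-\omega)\ge uv\ge(1-S(0))\,S(\delta)\,\Lambda^{-1-\kappa}.$$
So the last term of (6) is $\Omega(\Lambda^{1-\kappa})$ and the others are $O(1)$. Thus $P$ is concave on $[0,k_1]$.

A game with compact interval strategy sets and continuous payoffs, each concave in the player's own strategy, has an equilibrium [11]. For any net costs, the game restricted to $[0,k_1]^n$ therefore has one. It is also an equilibrium of the unrestricted game, because each $P$ is nonincreasing beyond $k_1$. Its total capacity is at most $nk_1\le\delta$. □

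# 4 Numerical Examples

The theorems on sharpness are asymptotic. This section shows that collapse also occurs at an ordinary reliability standard.

## 4.1 Data and Parameter Description

Load is stationary and normal, with mean 4 GW and standard deviation 1 GW. There are forty entrants with marginal cost zero. There is also one incumbent with marginal cost \$2/MWh and 1 GW of existing capacity, which the model of [3] allows.

We take from [3] the price cap of \$2000/MWh and $\epsilon=10^{-5}$ \$/kW/yr. We also take its lower risk aversion, $0.001$, read as applying per dollar of quarter-hourly profit. Then $\gamma\Delta_1=0.5$ and $\Lambda=500$ per GW. The investment costs may be any values above \$0.03/kW/yr.

## 4.2 Two Equilibria

**Proposition 4.1.** *The market of Section 4.1 has the equilibria in Table 1. The incumbent builds nothing in either.*

| Equilibrium | Payments | Capacity per entrant | Total capacity | LOLP |
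|---|---|---|---|---|
| Reliable | entrants' $F-C\approx$ \$0.02/kW/yr | 162.5 MW | 7.5 GW | $2.33\times10^{-4}$ |
| Unreliable | any admissible vector | at most 26 MW | at most 2.04 GW | above $0.975$ |

Table 1: Equilibria of One Market

The proof is in Appendix A. The first equilibrium has about two hours of shortage a year and meets the one-day-in-ten-years standard. It needs a payment close to the full investment cost. The same payment, like every other, also supports shortage for more than 8,500 hours a year.

For comparison, take the same load with any risk-neutral suppliers and no existing capacity. If one equilibrium has LOLP at most $2.7\times10^{-4}$, then Theorem 3.4 gives $Xh(X)>8.21$ at every equilibrium. Since $5.1\,h(5.1)<8.2$, every equilibrium has LOLP below $0.136$. This excludes collapse. It is much weaker than $\sqrt\rho$, because the mean load still matters at this level of reliability.

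# 5 Conclusions

The suppliers' equilibrium in the model of [3] need not be unique, even for stationary Gaussian load, two technologies and risk neutrality. Under the assumptions of Section 2, the consequences for reliability can be bounded sharply. With risk-neutral suppliers and small $\rho$, an SO that wants LOLP at most $\rho$ at every equilibrium may solve the optimistic problem with target $\rho^{2+o(1)}$, whenever that target is feasible. The exponent $2$ cannot be lowered in general. Under risk aversion the required exponent grows with $\Lambda$, and hence with the price cap. Beyond the threshold of Theorem 3.8, a market can meet the standard at one equilibrium and yet have a collapsed equilibrium under all payments.

Some questions remain open. For fixed $L\ge2$ and $\beta>0$, we have only placed the optimal exponent between $\xi(\beta,\alpha_L)^2$ and $\xi(\beta,\nu)^2$. Our asymptotic examples use price steps whose ratios grow with $1/\rho$, and restrictions on those ratios may give better guarantees. We have not treated mixed equilibria, and we make no claim about uniqueness in the particular five-supplier calibration of [3].

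# Appendix A Proofs of Lemmas and Propositions

*Proof (Lemma 3.1).* Let $S_t(x):=\mathbb P(D_t>x)$. The standard estimates for the normal tail give, uniformly in $t$,
$$-\frac{S_t'}{S_t}\sim\frac{x}{\sigma_t^2},\qquad\frac{S_t''}{S_t}\sim\frac{x^2}{\sigma_t^4},\qquad\ln S_t=-\frac{x^2}{2\sigma_t^2}+O(x).$$
The functions $h$ and $S''/S$ are the averages of the first two ratios under the probability measure proportional to $e^{-rt}S_t(x)\,dt$. Fix $\eta\in(0,1)$. The set $\{\sigma_t>1-\eta/2\}$ has positive Lebesgue measure, so by the third estimate the mass of $\{\sigma_t\le1-\eta\}$ tends to zero. Since $\sigma_t$ is bounded away from zero, the first two claims follow. Integrating $h$ gives the estimate for $\ln S$, and $S/\Gamma$ is bounded above and below. Finally, $h$ is continuous, positive and tends to infinity, so $h_0>0$. □

*Proof (Lemma 3.2).* At $k=0$ we have $P'(0)=\mathbb EA$, so the claim holds with $\theta=1$. Let $k>0$. Since $w_m'=a_me^{-\gamma a_mk}-a_{m-1}e^{-\gamma a_{m-1}k}$, summation by parts in (1) gives
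$$W'=\mathbb E[Ae^{-\gamma Ak}]-\hat hW,\qquad\hat h:=\frac1W\sum_mw_mS(X_m)\,h(X_m).$$
As $P'=W'/\mathbb Ee^{-\gamma Ak}$, the stated formula holds with
$$\pi:=\frac{\mathbb E[Ae^{-\gamma Ak}]}{\mathbb Ee^{-\gamma Ak}},\qquad\theta:=\frac{k\,\mathbb E[Ae^{-\gamma Ak}]}{W}.$$
If $\gamma=0$, then $\pi=\mathbb EA$ and $\theta=1$. Let $\gamma>0$. The variables $A$ and $e^{-\gamma Ak}$ have nonpositive covariance, so $\pi\le\mathbb EA$. The bound $0\le\gamma A\le\Lambda$ gives $\pi\ge e^{-\Lambda k}\mathbb EA$. With $t:=\gamma Ak\in[0,\Lambda k]$ we have $\theta=\mathbb E[te^{-t}]/\mathbb E[1-e^{-t}]$. The bounds on $\theta$ follow because $t/(e^t-1)$ decreases from $1$. □

*Proof (Lemma 3.3).* We may assume $K_i'>0$. Put $t:=K'_i\,\underline h(X'_l)$, and let $\mathbb EA$ and $\mathbb E'A$ be the expected margins at the two profiles. The first-order condition at $\boldsymbol K'$, Lemma 3.2 and $c_i>0$ give
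$$t<1,\qquad c_i\le(1-t)\,\mathbb E'A .$$
Let $k_0:=1/g_\Lambda(\bar h)$. Then $e^{\Lambda k_0}=1+\Lambda/\bar h$ and $\Lambda k_0/(e^{\Lambda k_0}-1)=k_0\bar h$.

Suppose that $K_i<tk_0$. At the profile $\boldsymbol K$, Lemma 3.2 gives $\theta\ge k_0\bar h$, and so $K_i\hat h/\theta\le K_i/k_0<t$. It also gives $\pi\ge e^{-\Lambda k_0}\mathbb EA$. By the hypothesis and $\mathbb EA=\sum_{m\ge l}\Delta_mS(X_m)$, this is at least $\mathbb E'A$. Hence
$$P'(K_i)>(1-t)\,\mathbb E'A\ge c_i,$$
which contradicts the optimality of $K_i$. □

*Proof (Lemma 3.6).* (i) The $m$-th term of $W(s/Z)/N$ is the product
$$\frac{\Delta_mS(Y_m)}{\Delta_qS(Y_q)}\cdot\frac{Zw_m(s/Z)}{\Delta_m}\cdot\frac{S(Y_m+s/Z)}{S(Y_m)}.$$
The middle factor is the average of $se^{-\lambda s}$ over $\lambda\in[\gamma a_{m-1}/Z,\gamma a_m/Z]\subset[0,Z^2]$. On a compact interval its $C^2$ norm is $O(Z^2)$. For $m=q$, it converges in $C^2$ to $\int_0^se^{-\beta t}dt$. By Lemma 3.1, the last factor is bounded in $C^2$, and for $m=q$ it converges in $C^2$ to $e^{-xs}$.

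The first factor is at most $Z^{-3}$ for $m\ne q$. So $W(s/Z)/N\to p(s)$ in $C^2$. Since $\gamma N=(\gamma\Delta_q/Z)S(Y_q)\to0$, the same holds for $P$. Differentiating $p$ shows that $p'$ has the sign of $s^*-s$, and that $p''$ has the sign of $s-2s^*$.

(ii) We may assume $\bar s>s^*$. Choose $s_1>\bar s$ such that $se^{-xs/2}\le p(s^*)/2$ for all $s\ge s_1$. By (i), for large $Z$ the function $P$ is concave on $[0,\bar s/Z]$ and decreasing on $[\bar s/Z,s_1/Z]$.

Now let $k=s/Z$ with $s\ge s_1$. We have $w_m\le k\Delta_m$, and $h\ge xZ/2$ beyond $Y_q$, and $h\ge h_0$ on $[0,\infty)$. Hence
$$W(k)\le Nse^{-xs/2}+\sum_{m\ne q}\Delta_mS(Y_m)\,ke^{-h_0k}\le N\big(p(s^*)/2+o(1)\big)<W(s^*/Z).$$
As $P$ is an increasing function of $W$, every capacity above $\bar s/Z$ is worse than $\bar s/Z$ or $s^*/Z$, for every $c\ge0$. On $[0,\bar s/Z]$, the first-order condition suffices by concavity. □

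*Proof (Proposition 4.1).* Capacities are in GW. Total capacity is at least $1$, so the hazard rate at total capacity is at least $\phi(3)>1/226$. If the incumbent holds $k\ge1$, its $\gamma W=(1-e^{-499.5k})S$ is therefore decreasing in $k$. So it never invests.

Consider an entrant that builds $k$ while the other entrants build $Y$ in total. Put $z_1:=Y+k-4$, $z_2:=z_1+1$, $\Phi_j:=\Phi(z_j)$ and $\phi_j:=\phi(z_j)$. Then $e^{-\gamma P}=u+v$, where
$$u=\Phi_1+e^{-k/2}(\Phi_2-\Phi_1),\qquad v=e^{-500k}(1-\Phi_2).$$
Their derivatives are
$$u'=e^{-k/2}B,\qquad B:=(e^{k/2}-1)\phi_1+\phi_2-\tfrac12(\Phi_2-\Phi_1),\qquad v'=-e^{-500k}\big(500(1-\Phi_2)+\phi_2\big).$$
Thus $(\ln u)'\ge-1/2$ and $(\ln v)'\le-500$. The functions $e^{k^2/2}u$ and $e^{k^2/2}v$ are Laplace transforms of positive measures, so $(\ln u)''\ge-1$ and $(\ln v)''\ge-1$. By (6),
$$-\gamma P''\ge(1-\omega)(\ln u)''-\omega+499^2\,\omega(1-\omega).\tag{7}$$

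*The unreliable equilibrium.* Let $k_1:=0.026$ and $Y\le39k_1$. We claim that $B\ge0.4\phi_2$. If $z_2\le0$, this holds because $\Phi_2-\Phi_1\le\phi_2$. If $z_2>0$, then $k>1.9$, so $e^{k/2}-1>1$, and the claim follows from $\Phi_2-\Phi_1\le e^{1/8}\max\{\phi_1,\phi_2\}$.

Since $1-\Phi_2\le226\phi_2$, for $k\ge k_1$ we get
$$u'+v'\ge e^{-k/2}\phi_2\big(0.4-113001\,e^{-499.5k}\big)>0 .$$
So $P$ decreases beyond $k_1$.

For $k\le k_1$ we have $z_2\in[-3,-1.96]$. Then $u\in[0.0013,0.025]$ and $v\in[2.2\times10^{-6},1]$, which gives $\omega(1-\omega)\ge7\times10^{-5}$. So the right side of (7) is positive and $P$ is concave on $[0,k_1]$. As in Theorem 3.8, every payment vector has an equilibrium in $[0,k_1]^{40}$. Its LOLP is at least $\Phi(1.96)>0.975$.

*The reliable equilibrium.* Let $Y:=39\times0.1625$, so that $z_1=2.3375+k$. The standard normal hazard rate at $z_1$ exceeds $z_1$, so Lemma 3.2 gives $P'\le0$ for $k\ge0.37$. For $0\le k\le0.37$,
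$$\frac{e^{k/2}u''}{\phi_1}=1+\frac{\Phi_2-\Phi_1}{4\phi_1}-(2+z_1)e^{-z_1-1/2}-(e^{k/2}-1)z_1\ge1-0.255-0.551>0.19 .$$
In this range $u\ge0.99$, $|u'|\le\phi_1/2$ and $\phi_1\le0.026$. Hence $uu''\ge0.15\phi_1>(u')^2$, that is, $(\ln u)''>0$. Since $1-\omega\ge u\ge0.99$, inequality (7) shows that $P$ is concave on $[0,0.37]$.

At $k=0.1625$ we have $z_1=2.5$ and $z_2=3.5$, and
$$\gamma P'=-\frac{u'+v'}{u+v}\approx5.8\times10^{-4}>0 .$$
So this capacity is a global best response at the net cost $c:=P'(0.1625)$. That cost is about \$0.0023/MWh, or \$0.02/kW/yr. The LOLP is $1-\Phi(3.5)\approx2.33\times10^{-4}$. □

## References

[1] I. Abada, G. de Maere d'Aertrycke, and Y. Smeers. On the multiplicity of solutions in generation capacity investment models with incomplete markets: A risk-averse stochastic equilibrium approach. *Mathematical Programming*, 165(1):5–69, 2017.

[2] R. Amir. Cournot oligopoly and the theory of supermodular games. *Games and Economic Behavior*, 15(2):132–148, 1996.

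[3] M. Bichuch, B.F. Hobbs, and X. Song. Identifying optimal capacity expansion and differentiated capacity payments under risk aversion and market power: A financial Stackelberg game approach. *Energy Economics*, article 106567, 2023.

[4] P.C. Fishburn and R.B. Porter. Optimal portfolios with one safe and one risky asset: Effects of changes in rate of return and risk. *Management Science*, 22(10):1064–1073, 1976.

[5] H. Gérard, V. Leclère, and A. Philpott. On risk averse competitive equilibrium. *Operations Research Letters*, 46(1):19–26, 2018.

[6] P. Hartman and G. Stampacchia. On some non-linear elliptic differential-functional equations. *Acta Mathematica*, 115(1):271–310, 1966.

[7] J.N.M. Lagerlöf. Equilibrium uniqueness in a Cournot model with demand uncertainty. *The B.E. Journal of Theoretical Economics*, 6(1), article 19, 2006.

[8] S. Leonardos and C. Melolidakis. On the equilibrium uniqueness in Cournot competition with demand uncertainty. arXiv:1906.03558, 2019.

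[9] G. Meunier. Capacity choice, technology mix and market power. *Energy Economics*, 32(6):1306–1315, 2010.

[10] F.D. Munoz, S. Wogrin, S.S. Oren, and B.F. Hobbs. Economic inefficiencies of cost-based electricity market designs. *The Energy Journal*, 39(3):51–68, 2018.

[11] J.B. Rosen. Existence and uniqueness of equilibrium points for concave N-person games. *Econometrica*, 33(3):520–534, 1965.

[12] S. Stoft. *Power System Economics: Designing Markets for Electricity*. IEEE Press, 2002.

[13] J. Yu. A diagnostic framework for implementation risk in bilevel decision problems: The ambiguity premium and the robustness–efficiency frontier. arXiv:2605.16780, 2026.

[14] G. Zöttl. A framework of peak load pricing with strategic firms. *Operations Research*, 58(6):1637–1649, 2010.
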